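\documentclass[runningheads,a4paper]{llncs}
\usepackage[top=1.3in,bottom=1.3in,left=1.2in,right=1.2in]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\lo}{\underline{b}}
\newcommand{\hi}{\overline{b}}

\begin{document}
\mainmatter

\title{Prior-Free Revenue Guarantees of Monotone Winners-Pay Auctions: Beyond the Logarithmic Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Revenue Guarantees of Monotone Winners-Pay Auctions}
\institute{}
\maketitle

\begin{abstract}
In a winners-pay auction, each bidder submits one bid, receives a share of an item, and pays the bid times the share. We ask what fraction of the highest value $v_1$ a seller with no prior can guarantee, as a function of the ratio $\alpha$ of the two highest values. Bidders play a complete-information Nash equilibrium and do not bid above their values. The best previous guarantee loses slightly more than a factor $\log\alpha$, which nearly matches known bounds for truthful auctions and for auctions that always award the item. We settle the question for monotone auctions that may withhold the item. For any number $n\ge2$ of bidders and any function $\eta$ bounded away from one, some monotone auction always has a pure-strategy equilibrium and earns at least $\eta(\alpha)v_1$ in every such equilibrium if and only if $\eta(\alpha)\to0$, however slowly. The auction can be anonymous, scale-free, continuous away from the zero bid vector, and nearly efficient in every pure-strategy equilibrium. Its revenue guarantee extends to all mixed-strategy equilibria unless the two highest values are nearly tied. For large $\alpha$, any such guarantee can also be met while awarding the item with probability at least $1-\epsilon$ at every bid vector.
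\end{abstract}

\section{Introduction}

A winners-pay auction maps a vector $\bb$ of $n\ge2$ nonnegative bids to shares $a_i(\bb)\ge0$ with $\sum_i a_i(\bb)\le1$. A share can be read as a probability of winning. Bidder $i$ has value $v_i>0$ and utility
\begin{equation}
u_i(\bb)=a_i(\bb)(v_i-b_i).
\end{equation}
We label the bidders so that $v_1\ge\dots\ge v_n$, and we write $\alpha=v_1/v_2$ for the value ratio and $R$ for expected revenue. The best-studied examples are the quasi-proportional auctions $a_i(\bb)=b_i^p/\sum_j b_j^p$.

How much can such an auction earn if the seller knows nothing about the values? A second-price auction earns only $v_1/\alpha$, and an optimal reserve price requires a prior \cite{myerson}. Mirrokni, Muthukrishnan, and Nadav \cite{mmn} showed that quasi-proportional auctions do much better when $\alpha$ is large. They asked for an auction that earns a constant fraction of $v_1$ in equilibrium with little loss of efficiency. Wen, Bax, and Li \cite{wen} extended the analysis to all $p>0$. They showed that no single exponent beats the second-price auction for all $n$ and $\alpha$, and they proposed choosing $p$ by robust optimization over a range of ratios. For fixed $n$ and $p$, their first-order conditions give revenue $O(v_1\alpha^{-p/(1+p)})$. Later work treats exponential weights \cite{bax} and procurement \cite{gnr}.

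The strongest guarantee we know of is due to Nguyen and Vojnovi\'c \cite{nv10}, who obtain $\Omega(v_1/\log^{1+\epsilon}(\alpha+1))$. Lu, Teng, and Yu \cite{lty} obtain a similar bound truthfully, using reserve prices. Nguyen and Vojnovi\'c also prove an upper bound of $o(v_1/\log\alpha)$ for truthful and generalized first-price auctions that always award the item. In a second report \cite{nv11}, they find that a class of ``weakly monotonic'' auctions has no revenue advantage over truthful auctions for a single item. These results suggest that a logarithmic loss is the cost of using a well-behaved auction without a prior. We show that monotonicity, continuity, anonymity, and scale-freeness of the allocation rule impose no such cost.

Call an auction \emph{monotone} if $a_i$ is nondecreasing in $b_i$ and nonincreasing in every other bid. Call it \emph{standard} if it is also anonymous, unchanged when all bids are multiplied by a positive constant, and continuous at every $\bb\ne\mathbf 0$. The quasi-proportional auctions above are standard. As in \cite{mmn,wen}, we study Nash equilibria of the complete-information game in which bidder $i$ bids in $[0,v_i]$. (Higher bids are weakly dominated. In our monotone auctions they are strictly dominated, so the restriction does not affect their equilibria.) Allocation rules are Borel measurable. An auction \emph{guarantees} a function $\eta:[1,\infty)\to[0,1)$ if, for all values, it has a pure-strategy equilibrium and every such equilibrium has $R\ge\eta(\alpha)v_1$. Our results are as follows.

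\begin{enumerate}
\item For every $n\ge2$ and every $\eta$ with $\sup\eta<1$, some monotone auction guarantees $\eta$ if and only if $\eta(\alpha)\to0$ as $\alpha\to\infty$ (Theorem~\ref{thm:main}). For example, one auction earns $0.99v_1$ whenever $\alpha\le10^{100}$, and $v_1/\log^*\alpha$ for all larger $\alpha$.
\item For any $\epsilon>0$, this auction can be chosen to be standard, to have welfare at least $(1-\epsilon)v_1$ in every pure-strategy equilibrium, and to meet its revenue guarantee in every mixed-strategy equilibrium with $\alpha\ge1+\epsilon$. At other bid vectors it may withhold almost all of the item.
\item Another standard auction awards at least $1-\epsilon$ of the item at every bid vector, and it still earns $\eta(\alpha)v_1$ in every equilibrium for large $\alpha$ (Theorem~\ref{thm:almost}). With two bidders and $\epsilon=0$, a nearly logarithmic loss is unavoidable for standard auctions, even in mixed strategies (Theorem~\ref{thm:full}).
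\item If only monotonicity in one's own bid is required, a discontinuous two-bidder auction guarantees the constant $1-\epsilon$ (Theorem~\ref{thm:wild}).
\end{enumerate}

The logarithm arises when the strong bidder faces an essentially fixed menu of shares and prices. Collecting a given fraction of $v_1$ at one order of magnitude uses up part of the item, and there are about $\log\alpha$ orders of magnitude to cover. In a quasi-proportional auction the menu is nearly fixed, because weak bidders bid a roughly constant fraction of their own values. We instead induce the runner-up to bid a fixed fraction of the \emph{winning bid}. The winner's menu then moves with the winning bid, and one part of the item serves arbitrarily many orders of magnitude.

Several ingredients have precedents. Using a rival's message to set a bidder's price goes back at least to Cr\'emer and McLean \cite{cm}. Implementation theory extracts information that agents have about each other \cite{maskin}, often by small lotteries \cite{as,am}, and related ideas yield revenue for an uninformed seller \cite{cr,chm}. Those mechanisms use richer messages or several stages, whereas here each bidder names only the price that they will pay. Allocation rules based on the ratio of the top two bids are used in truthful prior-independent auctions \cite{fils}.

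\section{Ratio Auctions and Their Pure-Strategy Equilibria}
\label{sec:pure}

This section defines a family of standard auctions. We show that a trailing bidder always chooses one of a discrete set of bid ratios, and that each of these ratios forces the leading bidder to bid a definite fraction of their value. These two facts determine the pure-strategy equilibria.

\subsection{The Weight Function}

Let $m_i=\max_{j\ne i}b_j$. Let $f$ be a continuous, nondecreasing, finite, positive function on $[0,\infty]$ with $f(1)=1$, and put $F=f(\infty)$. The \emph{ratio auction} with weight function $f$ is
\begin{equation}
a_i(\bb)=\frac{f(b_i/m_i)}{F+n-1},
\end{equation}
where $0/0=1$ and $x/0=\infty$ for $x>0$. At most one bidder has a ratio above one, so the shares sum to at most one. The auction is standard. We omit the constant denominator from utilities, so a bid $x$ against a highest rival bid $m$ gives a bidder with value $v$ the utility $f(x/m)(v-x)$. Bidding zero gives positive utility, so every best response is below $v$.

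Fix $\Lambda=e^{10}$. Our weight function has parameters $\delta\in(0,1/4]$, $p\ge\delta$, and ratios $r_0,r_1,\dots$. With $\lambda=1+\delta$, we require
\begin{equation}\label{eq:par}
Q:=\lambda^{2p}\Lambda^{2\delta}\le2,\qquad r_0\ge\Lambda/\delta^2,\qquad r_1=\lambda^2r_0,\qquad r_{k+1}\ge\Lambda^2r_k\quad(k\ge1).
\end{equation}
There is no upper limit on $r_0$, or on how fast $r_2,r_3,\dots$ grow. Define
\begin{align*}
&p_{-1}=p_0=p,\qquad p_k=\delta2^{-k}\quad(k\ge1),\qquad \phi_k=\frac{p_k}{1+p_k}\quad(k\ge-1),\\
&\theta_{-1}=0,\qquad \theta_0=p_1r_0,\qquad \theta_k=p_kr_k\quad(k\ge1).
\end{align*}
The thresholds $\theta_k$ increase strictly to infinity, and $\theta_0>1$.

For $z\ge1$, we specify $f$ by $f(1)=1$, continuity, and its elasticity:
\begin{equation}\label{eq:high}
\frac{zf'(z)}{f(z)}=
\begin{cases}
p & \text{on } (1,r_1),\\
p_k & \text{on } (r_k,\Lambda r_k) \text{ and } (r_{k+1}/\Lambda,r_{k+1}),\quad k\ge1,\\
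0 & \text{on } (\Lambda r_k,r_{k+1}/\Lambda),\quad k\ge1.
\end{cases}
\end{equation}
Thus $f(z)=z^p$ on $[1,r_1]$. For every $k\ge0$, the elasticity is $p_{k-1}$ just below $r_k$ and $p_k$ just above it. Since $\sum_{k\ge1}p_k=\delta$, we have $F=Qr_0^p$, whatever the lengths of the flat stretches. In particular, $f\ge F/2$ on $[r_0,\infty]$. A bidder whose ratio is at least $r_0$ receives a share of at least
\begin{equation}\label{eq:s}
s=\frac{1}{Q+(n-1)r_0^{-p}}.
\end{equation}

For $z\le1$, the function is a staircase with short ramps. Its levels are
\begin{equation}\label{eq:ell}
\ell_0=1,\qquad \ell_{k+1}=\ell_k\,\frac{1-\theta_k/r_k}{1-\theta_k/r_{k+1}}.
\end{equation}
Let $f=1$ on $[1/r_0,1]$. For $k\ge0$, let $f=\ell_{k+1}$ on $[1/r_{k+1},1/(\lambda r_k)]$, and let $1/f$ be affine on $[1/(\lambda r_k),1/r_k]$. Let $f(0)=\lim_k\ell_k$. Since $\sum_k\theta_k/r_k=3\delta/2$, we have $f(0)\ge1-2\delta\ge1/2$. Also,
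\[
1-\frac{\ell_{k+1}}{\ell_k}\ge\frac{\theta_k}{r_k}\Big(1-\frac{r_k}{r_{k+1}}\Big)\ge p_{k+1}(1-\lambda^{-2})\ge\delta p_{k+1},
\]
so the steps satisfy
\begin{equation}\label{eq:step}
\ell_k-\ell_{k+1}\ge d_k:=\delta^22^{-k-2}.
\end{equation}

\subsection{Best Responses}

The first lemma bounds bids from above.

\begin{lemma}\label{lem:cap}
Suppose a bidder with value $v$ faces a possibly random highest rival bid that is at most $M>0$. Every best response is at most $\max(M,\phi_0v)$, and at most $\max(r_kM,\phi_kv)$ for each $k\ge0$.
\end{lemma}
\begin{proof}
For $t\ge1$, we have $f(tz)\le t^pf(z)$ if $z\ge1$, and $f(tz)\le t^{p_k}f(z)$ if $z\ge r_k$. The function $x^{p_k}(v-x)$ is strictly decreasing on $[\phi_kv,v]$. So expected utility is strictly decreasing between each stated bound and $v$. \qed
\end{proof}

The next lemma describes a bidder who does not take the lead.

\begin{lemma}\label{lem:follow}
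Let $m,v>0$. The maximizers of $f(x/m)(v-x)$ over $x\in[0,m]$ are exactly the bids $m/r_k$ with $k\ge0$ and $\theta_{k-1}\le m/v\le\theta_k$.
\end{lemma}
\begin{proof}
Let $y=m/v$. The bid $zm$ has utility $vf(z)(1-yz)$. Put $h_k=\ell_k(1-y/r_k)$. The difference $h_k-h_{k+1}$ is affine in $y$, positive at $y=0$, and zero at $y=\theta_k$ by \eqref{eq:ell}. So it has the sign of $\theta_k-y$. Hence $h=\max_kh_k$ is attained exactly at the stated indices, and $h>\lim_kh_k=f(0)>0$. This also rules out $z=0$.

Ratios in $(1/r_0,1]$ are worse than $1/r_0$, since they have the same weight. On $[1/r_{k+1},1/r_k]$, the function $1/f$ is concave and not affine, so it lies strictly above its chord in the interior. The inequality $1-yz\le h/f(z)$ holds at both ends, and is therefore strict in the interior. \qed
\end{proof}

So the leader's ratio is always one of the $r_k$, and never lies in a flat stretch. The third lemma says when the leader accepts such a ratio.

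\begin{lemma}\label{lem:lead}
Let $m>0$ and $k\ge0$. The bid $x=r_km$ is a best response to $m$ for a bidder with value $v$ if and only if $\phi_k\le x/v\le\phi_{k-1}$.
\end{lemma}
\begin{proof}
The derivative of log utility with respect to log bid is the elasticity of $f$ minus $x/(v-x)$. The one-sided first-order conditions at $x$ are thus $p_k\le x/(v-x)\le p_{k-1}$, which is the stated condition.

Conversely, assume the condition. Utility decreases above $x$, as in Lemma~\ref{lem:cap}. It increases on $[x/\Lambda,x]$, where the elasticity is $p_{k-1}$. A bid below $x/\Lambda$ has utility at most
\[
vf(r_k)\Lambda^{-p_{k-1}}\le\frac{vf(r_k)}{1+p_{k-1}}\le f(r_k)(v-x).
\]
So $x$ is a best response. \qed
\end{proof}

\subsection{Existence and Form of Equilibria}

Let $\mu=(1+p)^{1/p}$. Note that $1<\mu<e$, and that $\mu\to1$ as $p\to\infty$.

\begin{theorem}\label{thm:pure}
For all values, the ratio auction has a pure-strategy equilibrium. In every such equilibrium there is a unique highest bidder $i$, with share at least $s$, and one of the following holds:
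\begin{enumerate}
\item $v_i\ge v_1/\mu$ and $b_i=\phi_0v_i$;
\item $i=1$, and for some $k\ge1$ we have $\alpha>\theta_{k-1}$ and $b_1\ge\phi_kv_1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For existence, let $k\ge0$ be the least index with $\phi_k\alpha\le\theta_k$, and set $b_1=\max(\phi_kv_1,\theta_{k-1}v_2)$. Then
\[
\phi_k\le b_1/v_1\le\phi_{k-1},\qquad \theta_{k-1}\le b_1/v_2\le\theta_k,\qquad b_1\ge\phi_0v_2.
\]
Set $b_2=b_1/r_k$. For $j>2$, set $b_j=b_1/r_{k_j}$, where $k_j\ge k$ and $\theta_{k_j-1}\le b_1/v_j\le\theta_{k_j}$. Bidder 1 is best responding by Lemma~\ref{lem:lead}. Each other bidder faces $b_1$ and has a best response by continuity. That response is at most $b_1$ by Lemma~\ref{lem:cap}, so $b_j$ is a best response by Lemma~\ref{lem:follow}.

Now take any pure-strategy equilibrium. Some bid is positive, since otherwise a tiny bid would raise a bidder's weight from $1$ to $F$. Let $i$ be a highest bidder. By Lemma~\ref{lem:follow}, each $j\ne i$ bids $b_i/r_{k_j}$ for some $k_j$ with $b_i/v_j\ge\theta_{k_j-1}$. So bidder $i$ has ratio $r_k$, where $k=\min_jk_j$, and has share at least $s$. Lemma~\ref{lem:lead} gives $\phi_k\le b_i/v_i\le\phi_{k-1}$.

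If $k\ge1$, then $v_i>b_i\ge\theta_{k-1}v_j$ for all $j\ne i$, and the second case holds. If $k=0$, then $b_i=\phi_0v_i$. Suppose $v_1>\mu v_i$. Bidder 1 then trails and has utility at most $v_1$. The bid $\mu b_i<\phi_0v_1$ would give more than $\mu^p(1-\phi_0)v_1=v_1$, a contradiction. \qed
\end{proof}

The fractions $\phi_k$ do not depend on the ratios $r_k$, while the thresholds $\theta_k$ are proportional to them. The seller can therefore postpone each drop in the revenue fraction for as long as desired.

\section{Revenue at Mixed-Strategy Equilibria}
\label{sec:mixed}

Utilities in a ratio auction are not quasi-concave, so bidders might escape the bounds of Theorem~\ref{thm:pure} by randomizing. This section shows that bounds of the same form survive. From here on, an equilibrium may be pure or mixed: bids are independent, and each is almost surely a best response.

Fix an equilibrium. Write $m=m_1\le v_2$, let $\lo$ be the essential infimum of $b_1$, and let $X_i(x)=\E f(x/m_i)$. If $x$ is a best response of bidder $i$ and $x'<v_i$, then $(v_i-x')X_i(x')\le v_iX_i(x)$. Rearranging in two ways gives
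\begin{equation}\label{eq:dev}
X_i(x')-X_i(x)\le F\,\frac{x'}{v_i}\qquad\text{and}\qquad X_i(x')-X_i(x)\le X_i(x)\,\frac{x'}{v_i-x'}.
\end{equation}
The second inequality shows that bidder 2 keeps up with bidder 1 whenever it is cheap to do so.

\begin{lemma}\label{lem:keep}
Let $k\ge0$ and $v_2\le\beta\le d_kr_kv_2/16$. Every best response $x\le\lo$ of bidder 2 satisfies $\Pr[\lambda r_kx<b_1\le\beta]\le1/8$.
\end{lemma}
\begin{proof}
Let $x'=\beta/r_k$. If $x\ge x'$, the event is empty, so assume $x<x'$. On the event, $b_1\le m_2\le\beta$, so $f(x/m_2)\le\ell_{k+1}$ and $f(x'/m_2)\ge\ell_k$. Also $X_2(x)\le1$, because $x\le\lo$. By \eqref{eq:step} and \eqref{eq:dev}, $d_k$ times the probability of the event is at most $x'/(v_2-x')\le d_k/8$. \qed
\end{proof}

We divide the value ratios at the points $\alpha_k=2\Lambda r_k/p_k$, for $k\ge1$. Define
\begin{equation}\label{eq:gamma}
\kappa=\frac{d_0}{16},\qquad \gamma_1=\frac{\kappa^{p+1}p_1}{4\Lambda},\qquad \gamma_k=\frac{d_kp_k}{32\Lambda}\quad(k\ge2).
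\end{equation}
What matters about these constants is that they depend only on $p$, $\delta$, and $k$.

\begin{theorem}\label{thm:low}
Let $0<\epsilon\le1$, and suppose $(1+\epsilon/2)^p>8/\epsilon$ and $1+\epsilon\le\alpha\le\alpha_1$. In every equilibrium, one of the following holds:
\begin{enumerate}
\item $b_1=\phi_0v_1$ almost surely, and $R\ge s\phi_0v_1$;
\item $\alpha>\kappa r_0$, and $R\ge s\gamma_1v_1/3$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:high}
If $k\ge2$ and $\alpha_{k-1}\le\alpha\le\alpha_k$, then every equilibrium has $R\ge s\gamma_kv_1/3$.
\end{theorem}

Both proofs are in the appendix. In each, if bidder 1 often bids low, then Lemma~\ref{lem:keep} makes bidder 2 follow, and this gives bidder 1 a reason to bid more.

For $1+\epsilon\le\alpha<\theta_0$, bidders can reach an equilibrium without knowing each other's values. The runner-up's bid acts as an ascending clock.

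\begin{proposition}\label{prop:dyn}
Let $p$ and $\epsilon$ be as in Theorem~\ref{thm:low}, and let $1+\epsilon\le\alpha<\theta_0$. If bidders start from positive bids and best respond in cyclic order, they reach a pure-strategy equilibrium with $b_1=\phi_0v_1$ in finitely many rounds.
\end{proposition}

This is also proved in the appendix.

\section{Achievable Revenue Guarantees}
\label{sec:design}

This section proves an upper bound for all monotone auctions and tunes the ratio auction to match it. We then examine the roles of withholding and of monotonicity.

\subsection{The Characterization}

Consider an equilibrium of any winners-pay auction, and let $\xi\in(0,1)$. Bidder 1 does not gain by always bidding $\xi v_1$, and the other bidders pay at most $v_2$ in total. Hence
\begin{equation}\label{eq:upper}
\frac{R}{v_1}\le\frac1\alpha+\xi+\E\big[a_1(\bb)-a_1(\xi v_1,\bb_{-1})\big].
\end{equation}

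\begin{lemma}\label{lem:upper}
For every monotone auction and every $\xi\in(0,1)$, there is a value $v_1$ such that, for all sufficiently large $\alpha$, every equilibrium at $(v_1,v_1/\alpha,\dots,v_1/\alpha)$ has $R\le3\xi v_1$.
\end{lemma}
\begin{proof}
For $S\subseteq\{2,\dots,n\}$, let $A_S(x)=\lim_{t\downarrow0}a_1(x,t\mathbf 1_S)$, where $\mathbf 1_S$ is the indicator vector of $S$. The limit exists by monotonicity. Each $A_S$ is bounded and nondecreasing, so we can fix $v_1$ so large that $A_S(v_1)-A_S(\xi v_1)<\xi$ for all $S$. For large $\alpha$, we then have $1/\alpha\le\xi$ and
\[
A_S(v_1)-a_1(\xi v_1,v_2\mathbf 1_S)<\xi\qquad\text{for all }S.
\]
If $S$ is the set of rivals with positive bids in $\bb$, then $a_1(\bb)\le A_S(v_1)$ and $a_1(\xi v_1,\bb_{-1})\ge a_1(\xi v_1,v_2\mathbf 1_S)$. Now apply \eqref{eq:upper}. \qed
\end{proof}

The lemma gives no rate of decay. Our main theorem shows that there is none to be found.

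\begin{theorem}\label{thm:main}
Let $n\ge2$, and let $\eta:[1,\infty)\to[0,1)$ satisfy $\sup\eta<1$. The following are equivalent:
\begin{enumerate}
\item[(a)] some monotone auction guarantees $\eta$;
\item[(b)] some standard auction guarantees $\eta$;
\item[(c)] $\eta(\alpha)\to0$ as $\alpha\to\infty$.
\end{enumerate}
For any $\epsilon>0$, the auction in (b) can be chosen so that every pure-strategy equilibrium has welfare $\sum_ia_iv_i\ge(1-\epsilon)v_1$, and every mixed-strategy equilibrium with $\alpha\ge1+\epsilon$ has $R\ge\eta(\alpha)v_1$.
\end{theorem}
\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Lemma~\ref{lem:upper}. Assume (c), and decrease $\epsilon$ if needed so that $\sup\eta\le1-\epsilon$. Choose $p\ge1$ with
\[
(1+\epsilon/2)^p>8/\epsilon\qquad\text{and}\qquad\phi_0/\mu\ge1-\epsilon/2.
\]
Then choose $\delta$ so small that $Q\le1+\epsilon/4$. This fixes $\kappa$ and all $\phi_k$ and $\gamma_k$. Finally, choose ratios that satisfy \eqref{eq:par}, the inequality $(n-1)r_0^{-p}\le\epsilon/4$, and
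\begin{align}
\eta&\le\phi_{k+1}/2&&\text{on }[\theta_k,\infty),\quad k\ge0,\label{eq:c1}\\
\eta&\le\gamma_1/6&&\text{on }[\kappa r_0,\infty),\label{eq:c2}\\
\eta&\le\gamma_{k+1}/6&&\text{on }[\alpha_k,\infty),\quad k\ge1.\label{eq:c3}
\end{align}
Each left endpoint is a fixed multiple of one ratio, so by (c) each condition holds once that ratio is large enough. Only finitely many conditions involve each ratio. We can thus choose $r_0$, which determines $r_1$, and then $r_2,r_3,\dots$ in turn.

By \eqref{eq:s}, $s\ge1-\epsilon/2\ge1/2$, so $s\phi_0/\mu\ge1-\epsilon$. Pure-strategy equilibria exist by Theorem~\ref{thm:pure}. In its first case, $R\ge s\phi_0v_1/\mu\ge\eta(\alpha)v_1$. In its second case, $R\ge\phi_kv_1/2\ge\eta(\alpha)v_1$ by \eqref{eq:c1}. In both, welfare is at least $sv_1/\mu\ge(1-\epsilon)v_1$.

For mixed-strategy equilibria with $1+\epsilon\le\alpha\le\alpha_1$, use Theorem~\ref{thm:low} and \eqref{eq:c2}. For $\alpha\ge\alpha_1$, use Theorem~\ref{thm:high} and \eqref{eq:c3}. \qed
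\end{proof}

This answers the question of Mirrokni et al.\ for monotone winners-pay auctions. A constant fraction of $v_1$ is impossible, but every vanishing fraction that stays bounded away from one is possible, with almost no loss of efficiency in pure-strategy equilibrium. In particular, a seller who knows any upper bound on $\alpha$, however crude, can earn $(1-\epsilon)v_1$ without knowing the scale of the values.

\subsection{Awarding the Item Almost Always}

The auction of Theorem~\ref{thm:main} withholds most of the item when the top two bids are close. A seller may want the item to be awarded and shared regardless of the bids, which is one motivation for quasi-proportional auctions \cite{wen}. An arbitrarily small amount of withholding is enough to remove the logarithm.

\begin{theorem}\label{thm:almost}
Let $n\ge2$, $\epsilon>0$, and $\eta(\alpha)\to0$. There is a standard auction that gives each bidder a share of at least $(1-\epsilon)/n$ at every bid vector, has a pure-strategy equilibrium for all values, and has $R\ge\eta(\alpha)v_1$ in every equilibrium for all sufficiently large $\alpha$.
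\end{theorem}
\begin{proof}
Take $p=\delta$ and $r_0=\Lambda/\delta^2$. As $\delta\to0$, both $Q$ and $F=Qr_0^\delta$ tend to one. Every share is at least $(1-2\delta)/(F+n-1)$, which is at least $(1-\epsilon)/n$ for small $\delta$. Fix such a $\delta$ with $Q\le2$. This fixes $s$. For $k\ge2$, choose $r_k$ so large that \eqref{eq:par} holds and $\eta\le s\gamma_{k+1}/3$ on $[\alpha_k,\infty)$. Theorem~\ref{thm:pure} gives existence, and Theorem~\ref{thm:high} gives the revenue bound for $\alpha\ge\alpha_2$. \qed
\end{proof}

The next theorem shows that $\epsilon$ cannot be zero. It is weaker than the bound of \cite{nv10} by a $\log\log\alpha$ factor, but it covers every mixed-strategy equilibrium. It also shows that the very low bids of the runner-up in our auctions are necessary.

\begin{theorem}\label{thm:full}
Consider a standard auction with two bidders. For every $\xi\in(0,1)$ and integer $J\ge1$, there is a ratio $\alpha\in[\xi^{-1},\xi^{-2J}]$ with the following property. An equilibrium at that ratio has $R\le(3\xi+1/J)v_1$ if either $a_1+a_2=1$ at all bid vectors, or $b_2\ge\xi v_2$ almost surely.
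\end{theorem}
\begin{proof}
Let $A(z)=a_1(z,1)$. For $\alpha=\xi^{-1},\xi^{-3},\dots,\xi^{-(2J-1)}$, the differences $A(\alpha/\xi)-A(\xi\alpha)$ telescope, so one of them is at most $1/J$. Fix that $\alpha$.

Let $b_2'=\max(b_2,\xi v_2)$. Bidder 2 does not gain by switching to $b_2'$, so $\E[a_2(b_1,b_2')-a_2(\bb)]\le\xi$. Under either hypothesis, it follows that
\[
\E\,a_1(\bb)\le\E\,a_1(b_1,b_2')+\xi\le A(\alpha/\xi)+\xi.
\]
Also $a_1(\xi v_1,b_2)\ge A(\xi\alpha)$ and $1/\alpha\le\xi$. Now apply \eqref{eq:upper}. \qed
\end{proof}

Taking $\xi=1/J$ shows that a standard two-bidder auction that always awards the item has $R=O(v_1\log\log\alpha/\log\alpha)$ in every equilibrium, along an unbounded sequence of ratios.

\subsection{The Role of Monotonicity}

In Lemma~\ref{lem:upper}, monotonicity in the rivals' bids makes bidder 1's menu converge as those bids vanish. Without it, an arbitrarily small bid can encode any price, and the upper bound fails already with two bidders.

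\begin{theorem}\label{thm:wild}
For every $\epsilon\in(0,1)$, there is an anonymous two-bidder auction, with each share nondecreasing in the bidder's own bid, that guarantees the constant $1-\epsilon$.
\end{theorem}

The construction is in the appendix. It is neither continuous nor scale-free, and we make no claim about its mixed-strategy equilibria.

\section{Discussion}

We have determined which revenue fractions, among those bounded away from one, a monotone winners-pay auction can guarantee in pure-strategy equilibrium. The only restriction is that the fraction must vanish as the value ratio grows.

Near ties are excluded from the mixed-strategy part of Theorem~\ref{thm:main} for a reason. Suppose a standard two-bidder auction earns $(1-\xi)v_1$ in some equilibrium at $\alpha=4$. Bidder 1 then has utility at most $\xi v_1$ and could bid $2v_2$, so $a_1(2,1)\le2\xi$. Now let both values be $1$, and let the bids be independent and identically distributed, each at least $1/2$ with probability $q$. Then
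\[
R\le4\xi q^2+2q(1-q)+(1-q)^2/2\le2/3+4\xi.
\]
So no symmetric equilibrium at a tie comes close to full extraction. It is open what fraction can be guaranteed in all mixed-strategy equilibria on a long interval of ratios that includes $\alpha=1$.

Our results concern exact equilibria, and the runner-up's incentives are very weak. In Theorem~\ref{thm:main}, a trailing bidder's share is at most $r_0^{-p}$. Theorem~\ref{thm:full} shows that very small bids cannot be avoided, but it does not force shares this small. It would be useful to know the best tradeoff between revenue and the precision with which bidders optimize. Other open questions are whether the guarantees extend to correlated equilibria, and how much remains when bidders know each other's values only approximately.

\newpage
\appendix
\begin{center}
\textbf{\Large Appendices}
\end{center}
\section{Proofs}

\subsection{Proof for Theorem \ref{thm:low}}

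\begin{proof}
The hypothesis on $p$ implies $p>2/\epsilon$, so $\phi_0v_1>v_2$. By Lemma~\ref{lem:cap}, $b_1\le\phi_0v_1$ almost surely. Against any $m\le v_2$, the bid $(1+\epsilon/2)v_2$ gives bidder 1 utility at least $(1+\epsilon/2)^p\epsilon v_1/4>2v_1$. Hence
\begin{equation}\label{eq:two}
X_1(x)>2\quad\text{for every best response $x$ of bidder 1.}
\end{equation}
Since $X_1(0)\le1$, we have $b_1>0$ almost surely. Let $\beta=\kappa r_0v_2$, and note that $\kappa r_0\ge\Lambda/64>1$.

\emph{Case 1: $\Pr[b_1\le\beta]\ge1/2$.} By Lemma~\ref{lem:keep} with $k=0$, every best response $y\le\lo$ of bidder 2 has $\Pr[b_1\le\lambda r_0y]\ge3/8$. Therefore $y>0$ and $\lambda r_0y\ge\lo$. Bids $y>\lo$ have both properties trivially. So, almost surely,
\[
m>0\qquad\text{and}\qquad\lo/m\le\lambda r_0.
\]
By bounded convergence, $X_1(x)\to f(0)\le1$ as $x\downarrow0$. Thus \eqref{eq:two} gives $\lo>0$. Since $X_1$ is continuous on $(0,\infty)$, the bid $\lo$ is itself a best response.

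Let $G=\E[f(\lo/m)\mathbf 1\{m\le\lo\}]$. Then $G\ge X_1(\lo)-1>X_1(\lo)/2$. If $1<t\le\lambda$ and $m\le\lo$, both $\lo/m$ and $t\lo/m$ lie in $[1,r_1]$, where $f(z)=z^p$. Hence $X_1(t\lo)\ge X_1(\lo)+(t^p-1)G$. Letting $t\downarrow1$, the optimality of $\lo$ gives
\begin{equation}\label{eq:foc}
\frac{\lo}{v_1-\lo}\ge\frac{pG}{X_1(\lo)}.
\end{equation}
The right side exceeds $p/2>1/\epsilon$, so $\lo>v_1/(1+\epsilon)\ge v_2$. But then $G=X_1(\lo)$, and \eqref{eq:foc} gives $\lo\ge\phi_0v_1$. So $b_1=\phi_0v_1$ almost surely. Every other bidder faces this bid, which exceeds their value, and by Lemma~\ref{lem:follow} bids at most $b_1/r_0$. Thus $R\ge s\phi_0v_1$.

\emph{Case 2: $\Pr[b_1>\beta]>1/2$.} Then $v_1>\beta$, so $\alpha>\kappa r_0$. When $b_1>\beta$, bidder 1's ratio exceeds $\kappa r_0$, so bidder 1's share is at least $\kappa^ps$. Since $\lambda^2\le2$, we have $r_0v_2\ge r_0v_1/\alpha_1\ge p_1v_1/(4\Lambda)$. Therefore $R\ge\kappa^ps\beta/2\ge s\gamma_1v_1/2$. \qed
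\end{proof}

\subsection{Proof for Theorem \ref{thm:high}}

\begin{proof}
We use the following consequence of \eqref{eq:high}. Suppose an interval in $[r_0,\infty)$ has endpoints in ratio at least $e^9$, and the elasticity on it is at least $p_j$. Then $f$ increases across it by at least
\begin{equation}\label{eq:gain}
\frac F2\,(e^{9p_j}-1)\ge\frac92\,Fp_j.
\end{equation}
Note that $\Lambda/\lambda\ge e^9$.

\emph{Step 1: the event $\mathcal A=\{\lambda r_{k-1}m\le\lo\}$ has probability at least $7/8$.} Let $x$ be a best response of bidder 1, and let $q=\Pr[\lambda r_{k-1}m>x]$. If $q>0$, then $x<x'<v_1$, where $x'=\Lambda r_{k-1}v_2$. With probability at least $q$, raising the bid to $x'$ carries bidder 1's ratio across $[\lambda r_{k-1},\Lambda r_{k-1}]$. By \eqref{eq:gain}, \eqref{eq:dev}, and $\alpha\ge\alpha_{k-1}$,
\[
\frac92\,p_{k-1}q\le\frac{\Lambda r_{k-1}}{\alpha}\le\frac{p_{k-1}}2.
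\]
So $q\le1/8$. There are best responses $x\ge\lo$ arbitrarily close to $\lo$, and the claim follows by taking a limit.

\emph{Step 2: on $\mathcal A$, almost surely $m\le\hi/r_k$, where $\hi=p_{k-1}v_1$.} We have $\hi\ge\max(r_{k-1}v_2,\phi_{k-1}v_1)$. By Lemma~\ref{lem:cap}, all bids are almost surely at most $\hi$. So $\lo\le m_j\le\hi$ for each $j\ge2$. Consider a bid $y$ of bidder $j$ with
\[
\hi/r_k<y\le\lo/(\lambda r_{k-1}).
\]
Both $y$ and $\hi/r_k$ almost surely give a ratio in $[1/r_k,1/(\lambda r_{k-1})]$, where $f$ is constant. The lower bid is strictly better, so $y$ is not a best response. This proves the claim.

\emph{Step 3: $\Pr[b_1\le\beta]<1/2$, where $\beta=\gamma_kv_1$.} By \eqref{eq:par} and \eqref{eq:gamma},
\[
1\le\frac{d_kr_{k-1}}{32}=\gamma_k\alpha_{k-1}\le\frac{\beta}{v_2}\le\gamma_k\alpha_k=\frac{d_kr_k}{16},
\]
so Lemma~\ref{lem:keep} applies. Also $\Lambda\beta\le\hi$.

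Suppose $\pi=\Pr[b_1\le\beta]\ge1/2$. The event $\mathcal A$ depends only on the rivals' bids, which are independent of $b_1$, and it implies $b_2\le\lo$. By Step 1 and Lemma~\ref{lem:keep},
\[
\Pr[\mathcal A,\ b_1\le\beta,\ b_1\le\lambda r_kb_2]\ge\frac78\,\pi-\frac18\ge\frac58\,\pi.
\]
By Step 2 and averaging over $b_1$, some best response $x\le\beta$ of bidder 1 has
\[
\Pr[m\le\hi/r_k\text{ and }x\le\lambda r_km]\ge1/2.
\]
On this event, let $z=x/m$ and $z'=\hi/m$. Then $z\le\lambda r_k$, $z'\ge r_k$, and $z'\ge\Lambda z$. (If $m=0$, then $x=0$, $z=1$, and $z'=\infty$.) So $[z,z']$ contains $[r_k/\Lambda,r_k]$, or contains $[\lambda r_k,\Lambda r_k]$, or lies inside $[r_k/\Lambda,\Lambda r_k]$. In each case it contains a subinterval of $[r_k/\Lambda,\Lambda r_k]$ with endpoints in ratio at least $e^9$. The elasticity there is at least $p_k$, so \eqref{eq:gain} gives
\[
X_1(\hi)-X_1(x)\ge\frac94\,Fp_k.
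\]
By \eqref{eq:dev}, the same difference is at most $Fp_{k-1}=2Fp_k$, a contradiction.

By Steps 1 and 3 and independence, $\mathcal A$ and $b_1>\beta$ hold together with probability at least $7/16$. Bidder 1's ratio is then at least $r_{k-1}$, so bidder 1's share is at least $s$. Thus $R\ge7s\beta/16\ge s\gamma_kv_1/3$. \qed
\end{proof}

\subsection{Proof for Proposition \ref{prop:dyn}}

\begin{proof}
Best responses to positive bids exist by continuity, and they are positive by Lemma~\ref{lem:follow}. Bidder 2 faces $m_2\le v_1<\theta_0v_2$, so by the same lemma responds with a bid of at least $m_2/r_0\ge b_1/r_0$.

Bidder 1 faces $m\le v_2$, so \eqref{eq:two} applies and the response exceeds $m$. Utility is strictly increasing on $[m,\min(r_1m,\phi_0v_1)]$. With Lemma~\ref{lem:cap}, this puts the response between $\min(r_1m,\phi_0v_1)$ and $\phi_0v_1$.

Each full round therefore multiplies $b_1$ by at least $r_1/r_0=\lambda^2$, until it equals $\phi_0v_1>v_2$. Bidder 2 then bids $b_1/r_0$, and each other bidder makes a best response that is no higher. By Lemma~\ref{lem:lead}, the result is an equilibrium. \qed
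\end{proof}

\subsection{Proof for Theorem \ref{thm:wild}}

\begin{proof}
Choose $p$ so that $\phi=p/(1+p)$ and $\mu=(1+p)^{1/p}$ satisfy $\phi/\mu\ge1-\epsilon/2$. Choose $\lambda>1$ with $\lambda^{-p}\ge1-\epsilon/4$, and $r\ge e$ with $r^{-p}\le\epsilon/4$. For $y>0$, let
\[
g(y)=ry+y^{-1}\sin^2(1/y).
\]
This function takes every positive value at arbitrarily small arguments. For $m>0$, the set $D_m=\{0\}\cup g^{-1}(m)$ is a compact subset of $[0,m/r]$. Give a bid $x$ against a rival bid $m>0$ the weight
\[
w(x,m)=
\begin{cases}
\max\big(D_m\cap[0,x]\big)\big/\max D_m&\text{if }x\le m,\\
\big(\min(x,\lambda g(m))/m\big)^p&\text{if }x\ge m,
\end{cases}
\]
and the share $(1-\epsilon/4)\,(m/(\lambda g(m)))^p\,w(x,m)$. Against a zero bid, a positive bid gets the whole item and a zero bid gets nothing. Shares are nondecreasing in the bidder's own bid. When both bids are positive, each share is at most $1-\epsilon/4$, and a weakly lower bid gets at most $r^{-p}\le\epsilon/4$. A zero bid always gets nothing. So the shares are feasible. Against $m>0$, a bidder with value $v$ maximizes $w(x,m)(v-x)$.

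For existence, let $b_1=\phi v_1$, and let $b_2$ maximize $y(v_2-y)$ over $D_{b_1}$. Then $0<b_2<v_2$ and $g(b_2)=b_1$. The bid $b_2$ is optimal for bidder 2 among bids up to $b_1$. Higher bids do not help, because $b_1\ge\phi v_2$. For bidder 1, a bid $x\ge b_2$ gives at most $(x/b_2)^p(v_1-x)$. This bound is maximized and attained at $x=b_1$, where it is at least $r^pv_1/(1+p)\ge v_1$. Bids below $b_2$ give at most $v_1$. So this is an equilibrium.

Now take any pure-strategy equilibrium. A zero bid admits no best response, so both bids are positive. Say $b_j\le b_i$. Bidder $j$ can obtain positive utility, so $j$ has positive weight. Also $b_j\in D_{b_i}$, since otherwise a lower bid would have the same weight. Hence $b_i=g(b_j)$. Near this bid, bidder $i$'s weight is proportional to $x^p$, so $b_i=\phi v_i$, and $i$'s share is $(1-\epsilon/4)\lambda^{-p}$.

If $v_j>\mu v_i$, the bid $\mu b_i<\phi v_j$ would give bidder $j$ weight $\mu^p=1+p$ and utility above $v_j$, which beats every bid up to $b_i$. So $v_i\ge v_1/\mu$, and
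\[
R\ge(1-\epsilon/4)^2(1-\epsilon/2)v_1\ge(1-\epsilon)v_1.
\]
\qed
\end{proof}

\end{document}
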